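\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\LMH}{\operatorname{LMH}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Lifted Metropolis-Hastings chain with linear mixing time in the high temperature and critical Curie-Weiss model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bierkens and Roberts (2017) showed that under Lifted Metropolis-Hastings (LMH) the magnetization of the Curie-Weiss model on $n$ spins evolves on the time scale $n^{1/2}$ at high temperature and $n^{3/4}$ at the critical point. We determine how fast lifting can mix the whole configuration. When the free energy has a single local minimum, as in both these regimes, every lifted single-flip chain that is invariant under permutations of the sites needs order $n\log n$ steps. Without this symmetry the optimal order is $n$. It is attained by an LMH chain with two replicas and uniformly random single-spin proposals, which uses lowered acceptance probabilities and is lifted along a function other than the magnetization. This chain mixes in total variation, from every initial state, while a positive fraction of the spins has never been flipped.
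\end{abstract}

\section{Introduction}

Lifting a Markov chain means adding a variable that records a direction of motion, so that diffusive exploration is replaced by persistent motion (Diaconis, Holmes and Neal, 2000; Chen, Lov\'asz and Pak, 1999). Turitsyn, Chertkov and Vucelja (2011) gave a general recipe with two replicas, known as \emph{Lifted Metropolis-Hastings (LMH)}. Its inputs are a reversible chain and a real function $\eta$ of the state. One replica makes the moves that do not decrease $\eta$, and the other makes those that do not increase it.

Bierkens and Roberts (2017) analysed this recipe for the Curie-Weiss model on $n$ spins, with single-flip Metropolis-Hastings (MH) as the reversible chain and the magnetization as $\eta$. They proved that the stationary magnetization converges to a zig-zag process, on the time scale $n^{1/2}$ at inverse temperature $\beta<1$ and $n^{3/4}$ at the critical point. They also pointed out that both scales are shorter than the order $n$ steps needed to update the individual spins, and that the recipe leaves room for other choices. These two remarks lead to the question studied here: with the best choices, how fast can LMH mix the \emph{whole configuration}?

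Since sites are proposed uniformly at random, coupon collecting suggests the answer $n\log n$. We assume that the free energy has a single local minimum, which covers all $\beta\le1$ and all external fields. We show that $n\log n$ is indeed a lower bound for every lifted single-flip chain that treats the sites symmetrically, with any number of replicas (Theorem~\ref{thm:exch}). This class contains the chain of Bierkens and Roberts.

Our main result is that the true answer is $n$ (Theorem~\ref{thm:main}). We keep the target, the uniform proposal, the two replicas and the rule for switching between them. We only lower the MH acceptance probabilities, preserving detailed balance, and change $\eta$. No single-flip chain can be faster by more than a constant factor. The assumption cannot be weakened either, because with two local minima every such chain is exponentially slow. In zero field the situation is as follows.

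\begin{center}
\begin{tabular}{|l||c|c|}\hline
 & $\beta<1$ & $\beta=1$\\ \hline\hline
Glauber dynamics (Levin, Luczak and Peres, 2010) & $\Theta(n\log n)$ & $\Theta(n^{3/2})$\\
Any permutation invariant lifting (Theorem~\ref{thm:exch}) & $\Omega(n\log n)$ & $\Omega(n\log n)$\\
Best LMH chain (Corollary~\ref{cor}) & $\Theta(n)$ & $\Theta(n)$\\ \hline
\end{tabular}
\end{center}

The closest earlier results concern reversible chains. Hayes and Sinclair (2007) proved an $n\log n$ lower bound for local reversible dynamics on graphs of bounded degree. They also gave an example of unbounded degree with mixing time $O(n)$, on a spin system designed for that purpose. For the zero-field ferromagnetic Ising model, Ding and Peres (2011) showed that Glauber dynamics needs order $n\log n$ steps on every graph, including the complete graph. Theorem~\ref{thm:main} shows that this barrier disappears if the acceptance rule may be chosen freely and one bit of momentum is allowed.

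Other routes to fast mixing give up the uniform proposal. The shift register chain of Levin and Tankala (2021) mixes the uniform distribution in about $n$ steps by shifting the coordinates deterministically. The general liftings of Chen, Lov\'asz and Pak (1999) store a whole path in the auxiliary variable. A deterministic scan does not by itself remove the logarithm: for the mean-field Potts model at high temperature it takes order $\log n$ scans (Blanca and Rafid, 2026). Recent work on liftings has focused on asymptotic variances, relaxation times and scaling limits; see Gagnon and Maire (2024), Eberle and L\"orler (2024) and Barboni, Grazzi and Zanella (2026). We know of no published chain with uniform single-spin proposals that mixes the Curie-Weiss model in $O(n)$ steps.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the model and the class of chains. The lower bounds are stated in Section~\ref{sec:lower} and the main result in Section~\ref{sec:main}. Section~\ref{sec:components} describes the components of the chain and deduces the main result from their properties. The remaining proofs are collected in Section~\ref{sec:proofs}.

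\section{Preliminaries}\label{sec:prelim}

The parameters $\beta\ge0$ and $h\in\mathbb R$ are fixed and $n$ is sufficiently large. Positive constants $c,C$ may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, may depend on fixed parameters but not on $n$ or on the state.

\subsection{The Curie-Weiss model}
On $S=\{-1,1\}^n$ let $M(x)=\sum_ix_i$ and
\[ \pi(x)\propto\exp\Big(\frac{\beta M(x)^2}{2n}+\beta hM(x)\Big). \]
Write $|x|$ for the number of plus spins and $H(p)=-p\log p-(1-p)\log(1-p)$. The free energy is
\[ \Psi(p)=-\tfrac12\beta m^2-\beta hm-H(p),\qquad m=2p-1,\quad p\in[0,1], \]
with derivative $\Psi'(p)=2(\artanh m-\beta m-\beta h)$. Stirling's formula gives
\begin{equation}\label{eq:ld}
\pi(|x|=k)=\exp\big(-n[\Psi(k/n)-\min\Psi]+O(\log n)\big).
\end{equation}

\begin{assumption}\label{ass}
The function $\Psi$ has exactly one local minimum $p_0$. We write $m_0=2p_0-1$.
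\end{assumption}

This holds for $\beta\le1$ and all $h$. For $\beta>1$ it holds if and only if $|h|\ge m_s-\beta^{-1}\artanh m_s$, where $m_s=\sqrt{1-1/\beta}$. In all other cases there are two local minima.

Under Assumption~\ref{ass}, $\Psi$ decreases up to $p_0\in(0,1)$ and increases afterwards. If $\Psi''(p_0)=0$, then also $\Psi'''(p_0)=16m_0/(1-m_0^2)^2=0$. This forces $(\beta,h)=(1,0)$, where the fourth derivative is positive. Put $\gamma=1/4$ in that case and $\gamma=1/2$ otherwise. Then
\begin{equation}\label{eq:psi}
\Psi(p)-\Psi(p_0)\asymp|p-p_0|^{1/\gamma}\ \text{ on }[0,1],\qquad \Psi'(p)=O(|p-p_0|^{1/\gamma-1})\ \text{ near }p_0.
\end{equation}

\subsection{Metropolis-Hastings and its thinnings}
Let $F_i$ flip spin $i$. The MH chain has transition probabilities
\[ P(x,F_ix)=\frac1n\Big(1\wedge\frac{\pi(F_ix)}{\pi(x)}\Big)\ge\frac an,\qquad a:=e^{-2\beta(1+|h|)}. \]
A \emph{thinning} of $P$ is a $\pi$-reversible transition matrix $P'$ with $P'(x,y)\le P(x,y)$ for all $x\ne y$. It uses the same proposal and accepts no more often.

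\subsection{Lifted Metropolis-Hastings}
Let the numbers $q(x,y)\ge0$, $x\neq y$, satisfy detailed balance with respect to $\pi$, and let $\eta$ be a real function. For $j=\pm1$ put $q^j(x,y)=q(x,y)\1\{j(\eta(y)-\eta(x))\ge0\}$. The lifting $\LMH(q,\eta)$ has the transitions
\begin{equation}\label{eq:lmh}
(x,j)\to(y,j):\ q^j(x,y),\qquad (x,j)\to(x,-j):\ \Big(\sum_{y\neq x}\big[q^{-j}(x,y)-q^j(x,y)\big]\Big)_+ .
\end{equation}
If $q$ comes from a transition matrix, these are probabilities and the chain otherwise stays put. If $q$ consists of jump rates, they are rates. In both cases $\frac12(\pi,\pi)$ is invariant (Bierkens and Roberts, 2017, Proposition~1 and Remark~1).

We use two immediate consequences of \eqref{eq:lmh}. Moves that leave $\eta$ unchanged occur in both replicas and do not affect the switching. Replacing the rates $q(x,y)$ by $g(x)q(x,y)$ is a time change: the lifted process follows the same paths at speed $g$.

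\subsection{Mixing times}
A \emph{single-flip chain} is a Markov chain $T$ on $S\times\mathcal J$, for a finite set $\mathcal J$ of replicas, which changes at most one spin per step and has an invariant distribution $\hat\pi$ with marginal $\pi$. It is \emph{permutation invariant} if its transition probabilities are unchanged when the sites are permuted and the replica labels are kept fixed. We set
\[ \tmix(\varepsilon)=\min\Big\{t:\max_{x,j}\|T^t((x,j),\cdot)-\hat\pi\|_{\mathrm{TV}}\le\varepsilon\Big\},\qquad\tmix=\tmix(1/4). \]
The \emph{overlap} of a Markov kernel $R$ is $\min_{x,x'}\sum_yR(x,y)\wedge R(x',y)$. A kernel with overlap $c$ contracts total variation distances by the factor $1-c$.

\section{Lower bounds for lifted chains applied to Curie-Weiss}\label{sec:lower}

We first record the usual distance and bottleneck bounds.

\begin{proposition}\label{prop:easy}
If Assumption~\ref{ass} holds, every single-flip chain has $\tmix\ge(1+|m_0|-o(1))\,n/2$. If it fails, every single-flip chain has $\tmix\ge e^{cn}$.
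\end{proposition}

\begin{proof}
In the first case $|x|/n$ concentrates at $p_0$ by \eqref{eq:ld}, and we start from the more distant constant configuration. In the second case let $p_*$ be the local maximum between the two minima. Let $A$ be $\{|x|\le np_*\}$ or its complement, chosen so that $\pi(A)\le1/2$. Started from $\hat\pi$ conditioned on $A$, the chain leaves $A$ within $t$ steps with probability at most $t\,\pi(||x|-np_*|\le1)/\pi(A)$. By \eqref{eq:ld} this is at most $te^{-cn}$.
\end{proof}

Symmetry costs a logarithm, however many replicas are used.

\begin{theorem}[Permutation invariant liftings]\label{thm:exch}
Suppose Assumption~\ref{ass} holds. Every permutation invariant single-flip chain satisfies
\[ \tmix\ge\Big(\frac{1-|m_0|}4-o(1)\Big)\,n\log n. \]
In particular this holds for $\LMH(P,M)$, the chain with the zig-zag scaling limit.
\end{theorem}

\section{Linear mixing time for Lifted Metropolis-Hastings applied to Curie-Weiss}\label{sec:main}

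\begin{theorem}[Linear mixing time]\label{thm:main}
Suppose Assumption~\ref{ass} holds. There is a constant $C=C(\beta,h)$ such that, for all sufficiently large $n$, there exist a thinning $P'$ of $P$ and a function $\eta:S\to\Z$ for which $\LMH(P',\eta)$ satisfies
\[ \tmix(\varepsilon)\le C\,n\log(1/\varepsilon),\qquad0<\varepsilon\le1/4. \]
\end{theorem}

Together with Proposition~\ref{prop:easy} this gives a dichotomy over the whole phase diagram.

\begin{corollary}\label{cor}
The smallest mixing time of $\LMH(P',\eta)$, over all thinnings $P'$ and all functions $\eta$, is of order $n$ if $\Psi$ has one local minimum. It is at least $e^{cn}$ if $\Psi$ has two.
\end{corollary}

\begin{remark}
In each step a given spin flips with probability at most $1/n$. After $Cn$ steps the expected fraction of spins that have never flipped is therefore at least $e^{-C}-o(1)$. These spins create a positive correlation with the initial state. Our chain cancels it by making other spins negatively correlated with their initial values, and by hiding which spins were treated in which way.
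\end{remark}

\begin{remark}
At the critical point non-reversibility is necessary. There $M$ has variance of order $n^{3/2}$ and Dirichlet form at most $2$, so every reversible single-flip chain has $\tmix\ge cn^{3/2}$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} identifies the limit of the method and is not a practical proposal. The constant is very large and the acceptance probabilities depend on the whole configuration. We do not claim that the magnetization retains its sublinear time scale under this chain, and we do not know whether one can take $P'=P$.
\end{remark}

\section{The components of the chain}\label{sec:components}

From now on Assumption~\ref{ass} is in force.

\subsection{Blocks and modes}
Let $d$ be a large power of two, fixed in Lemma~\ref{lem:coins}. Let $r_0$ be a constant, large in terms of $d$. Write $n=r+dN$ with $N$ even and $r_0\le r<r_0+2d$. We divide the sites into $r$ \emph{control sites} and $d$ \emph{blocks} of size $N$. A configuration is now written $(s,x)$, with $s\in\{-1,1\}^r$ and $x\in\Omega:=\{-1,1\}^{dN}$. Let $\pi_0$ be the Curie-Weiss distribution on $dN$ spins. The exponents defining $\pi$ and $\pi_0$ differ by $O(1)$, so
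\begin{equation}\label{eq:compare}
\pi(s,x)\asymp\pi_0(x).
\end{equation}
Let $k_b(x)$ be the number of plus spins in block $b$. We call $k=(k_1,\dots,k_d)$ the \emph{counts} and write $\bar k$ for their average. A distribution on $\Omega$ is \emph{block exchangeable} if it is invariant under all permutations within blocks. Such a distribution is determined by the law of its counts.

A \emph{mode} is a pair $(q,\eta)$. Here $q$ consists of $\pi_0$-reversible single-flip rates on $\Omega$, bounded by a constant, and $\eta:\Omega\to\Z$ satisfies $|\eta|\le dN$. If $(X_u,J_u)$ is the continuous time process $\LMH(q,\eta)$, then a \emph{run} of the mode is a kernel
\[ R(x,y)=\frac1t\int_0^t\P_{x,+1}(X_u=y)\,du \]
whose length $t$ is a constant. One unit of time will correspond to order $n$ steps. The control sites allow several modes to be combined in a single lifted chain.

\begin{lemma}[Combining modes]\label{lem:schedule}
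Suppose that a product of a bounded number of runs, of at most $2^{r_0-2}$ modes, has overlap at least $c>0$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{lemma}

\subsection{Equilibrating the counts}
The first family of modes consists of discrete zig-zag processes in the space of counts. Let
\[ D=\big\{k\in\Z^d:\ \max_b|k_b-\bar k|\le2\sqrt N,\ |\bar k-Np_0|\le2N^{1-\gamma}\big\},\qquad|D|\asymp N^{(d+1)/2-\gamma}. \]

\begin{proposition}\label{prop:counts}
There are a constant $c_0>0$ and a product $G$ of runs, whose number depends only on $d$, such that $G$ commutes with permutations within blocks and
\[ G(x,\{y:k(y)=k\})\ge c_0/|D|\qquad\text{for all }x\in\Omega,\ k\in D. \]
\end{proposition}

\subsection{Resampling two spins exactly in finite time}
Let $\mu_p$ be the law of a spin that equals $+1$ with probability $p$. We use the same symbol for its products. Let $V=\{-1,1\}^2$, and let $\Pi_p$ be the kernel on $V$ with all rows equal to $\mu_p$. Consider the process on $V$ in which each spin is resampled from $\mu_p$ at rate $1$. For $v\in V$, let $Q^p_v$ be the generator obtained by deleting all transitions into and out of $v$. It is $\mu_p$-reversible.

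No product of matrix exponentials equals $\Pi_p$, since such a product is invertible. The key observation is that an average of such products can.

\begin{lemma}\label{lem:pair}
There are $\tau\in(0,\infty)$ and a probability distribution $\lambda$ on $V^3$ such that, for $p=p_0$,
\begin{equation}\label{eq:pair}
\sum_{(u,v,w)\in V^3}\lambda(u,v,w)\,e^{\tau Q^p_u}e^{\tau Q^p_v}e^{\tau Q^p_w}=\Pi_p.
\end{equation}
\end{lemma}

\begin{proof}
All the kernels fix constants and preserve the space $L^2_0$ of $\mu_p$-centred functions. So it suffices to make the left side vanish on $L^2_0$. Let $f_v=\1_v-\mu_p(v)$. The set $V\setminus\{v\}$ is connected by single flips. Hence, as $\tau\to\infty$, $e^{\tau Q_v^p}$ converges on $L^2_0$ to the orthogonal projection $E_v$ onto $f_v$.

The product $E_uE_vE_w$ is a positive multiple of
\[ \langle f_u,f_v\rangle\langle f_v,f_w\rangle\,f_u\otimes f_w,\qquad\text{where }(f_u\otimes f_w)f=\langle f_w,f\rangle f_u. \]
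Distinct $f_u,f_v$ have inner product $-\mu_p(u)\mu_p(v)<0$. Given $u\ne w$, the choice $v=w$ therefore yields a negative multiple of $f_u\otimes f_w$, and a choice $v\notin\{u,w\}$ yields a positive multiple. The $f_v$ span $L^2_0$ and sum to zero, so the operators $f_u\otimes f_w$ with $u\ne w$ span all operators on $L^2_0$.

It follows that the convex hull of the $64$ operators $E_uE_vE_w$ contains a ball around $0$. If each operator is moved by less than the radius of this ball, no hyperplane can separate them from $0$, so their convex hull still contains $0$. Thus any large $\tau$ will do.
\end{proof}

Each generator in \eqref{eq:pair} is reversible, and the effect comes from the order in which they are applied. This is related to stochastic pumping; see Rahav, Horowitz and Jarzynski (2008).

\subsection{Making the blocks exchangeable}
To apply Lemma~\ref{lem:pair} to all pairs in a block, a time homogeneous chain needs two resources, and must find both among the spins. The first is an accurate clock. We use the count of another block, which moves in one direction for order $\sqrt N$ flips between replica switches, as in the zig-zag limit. The second is a supply of random triples $(u,v,w)$, which must stay fixed while in use and be forgotten afterwards. We read these from parities of the remaining blocks. The outcome is as follows.

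\begin{proposition}\label{prop:scramble}
For every $\varepsilon>0$ there are a constant $c>0$, a product $W$ of $d$ runs, and a set $D_0\subset D$ with $|D_0|\ge c|D|$, such that
\[ W(x,\cdot)\ge c\,(\rho_x-e_x)\qquad\text{whenever }k(x)\in D_0. \]
Here $\rho_x$ is a block exchangeable probability distribution and $e_x$ is a non-negative measure of mass at most $\varepsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G$ and $c_0$ from Proposition~\ref{prop:counts}, and then $W$ from Proposition~\ref{prop:scramble} with $\varepsilon=c_0/4$. The number of modes depends only on $d$, which fixes $r_0$.

For every $x$, the distribution $G(x,\cdot)$ gives mass at least $c$ to $\{k\in D_0\}$. Hence $GW(x,\cdot)\ge c(\rho'_x-e'_x)$, where $\rho'_x$ is a block exchangeable probability distribution and $e'_x\ge0$ has mass at most $\varepsilon$. Let $\rho_*$ be the block exchangeable distribution whose counts are uniform on $D$. Since $\rho'_xG$ is block exchangeable, Proposition~\ref{prop:counts} gives $\rho'_xG\ge c_0\rho_*$. Consequently
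\[ GWG(x,\cdot)\wedge GWG(x',\cdot)\ge c\,(c_0\rho_*-e'_xG-e'_{x'}G). \]
The right side has total mass at least $cc_0/2$. Lemma~\ref{lem:schedule}, applied to $GWG$, completes the proof.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Permutation invariant chains}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
Following Levin, Luczak and Peres (2010), we group the sites according to their initial spins. Let $U(x,y)$ be the proportion of plus spins of $y$ on $\{i:x_i=1\}$, minus that proportion on $\{i:x_i=-1\}$. Fix $0<\alpha<(1-|m_0|)/2$ and $\varepsilon\in(0,1/2)$, and let $t=\lfloor(1/2-\varepsilon)\alpha n\log n\rfloor$.

Start the chain $(X_u,J_u)$ from $\hat\pi$. By \eqref{eq:ld} and a union bound, with probability $1-o(1)$ we have $\alpha n\le|X_u|\le(1-\alpha)n$ for all $u\le t$. Condition on $X_0$ and on such a path of $(|X_u|,J_u)_{u\le t}$. By permutation invariance all compatible paths of the chain are equally likely. Thus each flip is made at a uniformly chosen site among those with the required sign.

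Put $U_u=U(X_0,X_u)$, so that $U_0=1$. Suppose that step $u+1$ flips one of the $n_u\in[\alpha n,n]$ spins of a given sign. In each group the expected number of spins of that sign is multiplied by $1-1/n_u$. Hence $U_{u+1}$ has mean $(1-1/n_u)U_u$ given the past. Also $|U_{u+1}-U_u|\le1/(\alpha n)$, so
\[ \operatorname{Var}U_{u+1}\le(1-1/n)\operatorname{Var}U_u+(\alpha n)^{-2}. \]
Steps without a flip leave $U_u$ unchanged. Under the conditioning we obtain
\[ \E U_t\ge(1-1/(\alpha n))^t=(1+o(1))\,n^{-1/2+\varepsilon},\qquad\operatorname{Var}U_t\le1/(\alpha^2n). \]
Therefore $U_t>\frac12n^{-1/2+\varepsilon}$ with probability $1-o(1)$. The same then holds from some fixed initial state $(x,j)$ with $\alpha n\le|x|\le(1-\alpha)n$.

If $Y\sim\pi$, then given $|Y|$ the variable $U(x,Y)$ is a difference of two hypergeometric proportions with equal means and variances $O(1/n)$. It exceeds $\frac12n^{-1/2+\varepsilon}$ with probability $o(1)$. So $\tmix>t$. Finally let $\varepsilon\downarrow0$ and $\alpha\uparrow(1-|m_0|)/2$.
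\end{proof}

\subsection{Combining modes}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Let $R$ be the given product of runs.

\emph{The rates.} Choose a spanning tree of the subcube $\{(u,-,-):u\in\{-1,1\}^{r-2}\}$ of control states, with a root $o$. To each vertex attach the path
\[ (u,-,-),\ (u,+,-),\ (u,+,+),\ (u,-,+). \]
This gives a spanning tree of $\{-1,1\}^r$ with $2^{r-2}$ leaves $(u,-,+)$. We call $(u,+,+)$ the \emph{gate} of the leaf below it. Assign the modes to distinct leaves, and assign $q=0$, $\eta=0$ to any remaining leaves.

Define rates on $S$ as follows. The control state $s$ crosses each tree edge at rate $1$, with $x$ unchanged. If $s$ is a leaf with mode $(q_l,\eta_l)$, then $x$ moves with rates $q_l$. Otherwise $x$ is frozen. These rates are reversible for the measure $(s,x)\mapsto\pi_0(x)$. If $s$ is that leaf or its gate, put
\[ \eta(s,x)=n\cdot\mathrm{depth}(\text{gate})+\eta_l(x). \]
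For all other $s$ put $\eta(s,x)=n\cdot\mathrm{depth}(s)$. Then $\eta$ is unchanged between a leaf and its gate. Since $|\eta_l|<n$, it increases away from the root along every other tree edge.

\emph{Following a schedule.} Consider the lifting of these rates along $\eta$. At a leaf it evolves as $\LMH(q_l,\eta_l)$ for an independent $\mathrm{Exp}(1)$ time. Elsewhere all its rates are bounded integers which do not depend on $x$. In replica $+1$ it can travel from $o$ to any leaf, and in replica $-1$ it can travel from any vertex to $o$. It switches from $+1$ to $-1$ at rate $1$ at a gate, and from $-1$ to $+1$ at rate at least $1$ at $o$.

From any initial state, the process therefore reaches $s=o$, $j=+1$ in bounded time with probability at least $c$. Let $\xi$ be the law of $x$ on arrival, given this event. From there, with probability at least $c$, it enters a prescribed leaf in replica $+1$ within bounded time and with $x$ unchanged. The duration of its stay has density at least $e^{-t}$ on $[0,t]$. After leaving, with probability at least $c$, it returns to $s=o$, $j=+1$ within bounded time without changing $x$ again. We repeat this for each factor of $R$. The probability that the whole schedule is completed within a constant time and ends at $(o,y,+1)$ is then at least $c\,\xi R(y)$.

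Now multiply all rates out of $(s,x)$ by $\pi_0(x)/\pi(s,x)$. The new rates $q$ are $\pi$-reversible and, by \eqref{eq:compare}, bounded by a constant $\bar q$. The lifted process undergoes a time change of speed $\asymp1$, so the schedule is still completed by a constant time $t_*$. With probability at least $c$ the process then waits at $(o,y,+1)$ until $t_*$. Any two distributions $\xi R$ and $\xi'R$ have common mass at least $c$. Hence the transition kernel of $\LMH(q,\eta)$ at time $t_*$, and at any later time, has overlap at least some constant $c_1>0$.

\emph{Discrete time.} For $\theta\in(0,1]$ let $P_\theta$ have off-diagonal entries $\theta aq/(\bar qn)$. This is a thinning of $P$, and $T_\theta=\LMH(P_\theta,\eta)$ equals $(1-\theta)\Id+\theta T_1$. The process $\LMH(q,\eta)$ has generator $(\bar qn/a)(T_1-\Id)$. So with $L=\lceil t_*\bar qn/(a\theta)\rceil$, a $\mathrm{Poisson}(L\theta)$ number of steps of $T_1$ has overlap at least $c_1$.

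The kernel $T_\theta^L$ makes a $\mathrm{Binomial}(L,\theta)$ number of steps of $T_1$. These binomial and Poisson laws are within $\theta$ in total variation (Barbour and Hall, 1984). With $\theta=c_1/4$, the kernel $T_\theta^L$ therefore has overlap at least $c_1/2$. The distance to equilibrium after $t$ steps is at most $(1-c_1/2)^{\lfloor t/L\rfloor}$, and $L=O(n)$.
\end{proof}

\subsection{Equilibrating the counts}

Put $\delta=\frac14\min(a/(2e),p_0,1-p_0)$ and $\Lambda=[\delta N,(1-\delta)N]^d\cap\Z^d$. Let $\nu$ be the law of the counts under $\pi_0$. Its values at neighbouring points of $\Lambda$ are comparable. By Stirling's formula there is a number $\nu_*$, depending on $N$ but not on $k$, such that on $\Lambda$
\begin{equation}\label{eq:nu}
\nu(k)\asymp\nu_*\exp\big(-dN[\Psi(\bar k/N)-\Psi(p_0)]-\Delta(k)\big),
\end{equation}
where, by concavity and Taylor's theorem,
\[ 0\le\Delta(k):=N\sum_b\big[H(\bar k/N)-H(k_b/N)\big]\le\frac CN\sum_b(k_b-\bar k)^2. \]

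\subsubsection{Zig-zag modes}
Fix a direction $z\in\{-1,0,1\}^d$ with support $\{b_0,\dots,b_{l-1}\}$, where $l\ge1$. The \emph{successor} of $k\in\Z^d$ is obtained by adding $z_{b_i}$ to coordinate $b_i$, where $i=z\cdot k\bmod l$. This increases $z\cdot k$ by one, so the successor map is a bijection of $\Z^d$. Its orbits are staircases which advance by $z$ every $l$ steps.

Let $\Gamma\subset\Lambda$ be a region which meets each orbit in a set of consecutive points, called a \emph{track}. The region $\Lambda$ has this property, because each coordinate is monotone along an orbit. Number the points of a track $1,\dots,L$, where $L\le n$. Let $\nu_i$ be the value of $\nu$ at point $i$, and let $i_*$ be a maximizer. For $1\le i<L$ let $\psi_i$ be the minimum of $\nu$ over the smallest interval containing $i$, $i+1$ and $i_*$. Put $\psi_0=\psi_L=0$. The sequence $\psi$ is unimodal.

The \emph{zig-zag mode} with direction $z$ and region $\Gamma$ has $\eta=z\cdot k$. It moves from point $i$ to point $i+1$ at total rate $N\psi_i/\nu_i$, and to point $i-1$ at total rate $N\psi_{i-1}/\nu_i$. Each total rate is shared equally among the flips that produce the required change of counts. There are no other moves. At least $\delta N$ flips share each total rate, so all rates are at most $1/\delta$. Detailed balance holds because, in either direction, the flow $N\psi_i$ is spread evenly over the edges joining the two level sets of $k$.

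\begin{lemma}\label{lem:track}
For every $K$ there are $t,c>0$ with the following property. If $\nu$ is within a factor $K$ of a unimodal sequence along a track, then the run of length $t$, started anywhere on that track, ends at point $i$ with probability at least $c\,\nu_i/\sum_{i'}\nu_{i'}$.
\end{lemma}

\begin{proof}
We may assume $L\ge2$. For $i'$ between $i$ and $i_*$ the hypothesis gives $\nu_{i'}\ge\nu_i/K^2$. Hence $\psi_i\asymp\nu_i\asymp\nu_{i+1}$ for $1\le i<L$. The position and the replica form a Markov process, whose total jump rate at $(i,j)$ is $N\max(\psi_{i-1},\psi_i)/\nu_i\asymp N$. Its jump chain thus has an invariant distribution comparable to $\nu_i/\sum_{i'}\nu_{i'}$.

Let $i_0$ maximize $\psi$. By \eqref{eq:lmh} and unimodality, the process never switches while moving towards the edge $\{i_0,i_0+1\}$. So from every state the jump chain reaches $(i_0,+1)$ within $2L$ jumps. In particular its invariant distribution is unique.

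Start the jump chain at $(i_0,+1)$ and stop it on its first visit to this state after at least $n$ jumps. This takes between $n$ and $3n$ jumps. The expected occupation measure before stopping is invariant, since the path ends where it began. Consequently, from any start, the expected number of visits to point $i$ during the first $5n$ jumps is at least $cn\,\nu_i/\sum_{i'}\nu_{i'}$.

Given the jump chain, the holding times are independent exponentials with rates $\asymp N$. For a large constant $t$, Markov's inequality shows that each of these visits begins before time $t-1$ with probability at least $1/2$. Each therefore contributes at least $c/N$ to the expected time spent at $i$ during $[0,t]$.
\end{proof}

\subsubsection{Reaching the typical counts}

\begin{proof}[Proof of Proposition~\ref{prop:counts}]
Fix $x\in\Omega$ and $k'\in D$. The runs below do not depend on $x$ or $k'$, and all commute with permutations within blocks.

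\emph{Step 1: leaving the boundary.} Use a run of length $1$ of the mode with $q(x,F_ix)=1\wedge(\pi_0(F_ix)/\pi_0(x))\in[a,1]$ and $\eta=0$. Realize it with independent rate $1$ clocks at the sites, where each ring independently forces a flip with probability $a$. At any time in $[1/2,1]$, a site has had no ring with probability at least $1/e$. It has had exactly one ring, which was forcing, with probability at least $a/(2e)$. So $k_b$ and $N-k_b$ each dominate a $\mathrm{Binomial}(N,4\delta)$ variable. With probability at least $1/3$ the run ends in $[3\delta N,(1-3\delta)N]^d$.

\emph{Step 2: equalizing the counts.} For two blocks $b,b'$ use the zig-zag mode on $\Lambda$ with $z_b=1$, $z_{b'}=-1$ and all other entries zero. Suppose it starts in $[2\delta N,(1-2\delta)N]^d$ with $k_b+k_{b'}=\Sigma$. Along the track this sum stays within $1$ of $\Sigma$. Hence $\nu$ is comparable to a fixed multiple of $\binom N{k_b}\binom N{\Sigma-k_b}$.

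These are unimodal hypergeometric weights, with mean $\Sigma/2$ and variance at most $N/4$. By Chebyshev's inequality and Lemma~\ref{lem:track}, with probability at least $c$ both counts end within $\sqrt N+1$ of $\Sigma/2$.

Index the blocks by $\{0,1\}^{\log_2d}$. For each digit in turn, apply such a run to every pair of blocks differing in that digit only. Exact averaging would make all counts equal, and the errors add up to $O(\sqrt N)$. So with probability at least $c$ the counts lie in $[2\delta N,(1-2\delta)N]^d$ after each run, and finally $\max_b|k_b-\bar k|=O(\sqrt N)$.

\emph{Step 3: moving the magnetization.} Use the zig-zag mode on $\Lambda$ with $z=(1,\dots,1)$. Along the current track $\Delta=O(1)$. By \eqref{eq:nu} and Assumption~\ref{ass}, Lemma~\ref{lem:track} applies, and by \eqref{eq:psi} the track has mass $O(\nu_*N^{1-\gamma})$. It contains at least $\sqrt N$ points with $|\bar k-\bar k'|\le\sqrt N$, each of mass $\asymp\nu_*$. So for some constant $K$, with probability at least $cN^{\gamma-1/2}$, the run ends with $\|k-k'\|_\infty\le K\sqrt N$.

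\emph{Step 4: adjusting each count.} Let $\Gamma$ consist of the lattice points within $\ell^\infty$-distance $K\sqrt N$ of the convex hull of $D$. On $\Gamma$ we have $\nu\asymp\nu_*$. Each coordinate line meets $\Gamma$ in an interval of length $O(\sqrt N)$. Use the zig-zag modes on $\Gamma$ in the $d$ coordinate directions, one after another. Replacing coordinates of $k$ by those of $k'$ does not leave $\Gamma$. By Lemma~\ref{lem:track}, the $b$-th run therefore sets $k_b=k'_b$ with probability at least $cN^{-1/2}$.

Altogether we reach $k'$ with probability at least $cN^{\gamma-1/2-d/2}\asymp1/|D|$.
\end{proof}

\subsection{Making the blocks exchangeable}

Fix a \emph{target} block $\sA$ and a different \emph{clock} block $\sC$. Let $\sB$ be the union of the other $d-2$ blocks.

\subsubsection{Random labels}
A \emph{pairing} $\sigma$ is an arrangement of the sites of $\sA$ into $N/2$ numbered ordered pairs. Let $n_v(x,\sigma)$ be the number of pairs in state $v\in V$. We need these numbers to be typical, since otherwise the generators $Q^p_v$ could change $k_\sA$ by order $N$. A uniform pairing would achieve this but needs order $N\log N$ random bits. We reduce the sample space in the manner of Koller and Megiddo (1994).

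\begin{lemma}\label{lem:pairing}
There is a distribution on at most $N^8+1$ pairings under which, for all $x$ and $v$,
\[ \E\Big(n_v(x,\sigma)-\tfrac N2\,\mu_{k_\sA(x)/N}(v)\Big)^2\le CN. \]
\end{lemma}

\begin{proof}
Sampling four sites with and without replacement differ by $O(1/N)$ in total variation. Expanding the square therefore gives the bound for a uniform pairing. The left side depends on the law of $\sigma$ only through the probabilities that four given positions hold four given sites, with repetitions allowed. There are $N^8$ such probabilities. By Carath\'eodory's theorem, a distribution on at most $N^8+1$ pairings reproduces all of them.
\end{proof}

A \emph{label} consists of a pairing $\sigma$ and a word $\ell_i\in V^{18}$ for each pair $i$. Under the distribution $\bar\lambda$ these components are independent, $\sigma$ is distributed as in Lemma~\ref{lem:pairing}, and each word consists of six independent triples with the law $\lambda$ of Lemma~\ref{lem:pair}. The support of $\bar\lambda$ has at most $(N^8+1)2^{18N}\le2^{19N}$ elements.

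We read labels from $x_\sB$ through a linear code, a standard way of removing bias from independent bits (see Lacharme, 2008). Put $\kappa=\big[\frac12(1-e^{-1/2})\min(p_0,1-p_0)\big]^2$.

\begin{lemma}\label{lem:coins}
Let $d\ge128$ be a power of two with $2^{20}(1-2\kappa)^{(d-2)/4}\le1/2$. There is a map $\Phi$ from $\{-1,1\}^\sB$ to labels with the following property. If the spins in $\sB$ are independent and each takes either value with probability at least $\kappa$, then the law of $\Phi(x_\sB)$ is within $2^{1-N}$ of $\bar\lambda$ in total variation.
\end{lemma}

\begin{proof}
By the Gilbert-Varshamov bound (MacWilliams and Sloane, 1977), for large $L$ there is a binary linear code of length $L$, dimension at least $L/6$ and minimum distance at least $L/4$. Take $L=|\sB|=(d-2)N$ and choose $20N$ linearly independent codewords. For each of them form the product of the spins on its support.

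Any non-empty product of these $20N$ signs is a product of at least $L/4$ distinct spins. Its mean is thus at most $(1-2\kappa)^{L/4}$ in absolute value. By Fourier inversion the vector of signs is within $2^{20N}(1-2\kappa)^{L/4}\le2^{-N}$ of uniform. Rounding the probabilities of $\bar\lambda$ to multiples of $2^{-20N}$ changes it by at most $2^{-N}$. The rounded distribution is the image of a uniform vector of signs under some map, which defines $\Phi$.
\end{proof}

\subsubsection{Resampling one block}
Let $|p-p_0|\le N^{-\gamma}$, let $K\ge1$ be a constant, and put
\[ \Omega(p,K)=\big\{x:\max_b|k_b(x)-Np|\le K\sqrt N\big\}. \]
Let $I_0,\dots,I_{19}$ be consecutive intervals of integers, beginning at $\lfloor Np+K\sqrt N\rfloor+1$. The first and last have $\lfloor\sqrt N\rfloor$ elements, and the others have $\lfloor\tau\sqrt N\rfloor$. Define rates $\tilde q$ by three rules.
\begin{itemize}
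\item[(a)] In $\sC$, each minus spin flips at rate $\frac{\sqrt N}{N-k_\sC}$ and each plus spin at rate $\frac{1-p}p\,\frac{\sqrt N}{N-k_\sC+1}$.
\item[(b)] If $k_\sC\in I_0\cup I_{19}$, each spin in $\sB$ is resampled from $\mu_p$ at rate $1$.
\item[(c)] If $k_\sC\in I_l$ with $1\le l\le18$, and $\Phi(x_\sB)=(\sigma,(\ell_i))$, then pair $i$ of $\sigma$ evolves with generator $Q^p_v$, where $v$ is the $l$-th letter of $\ell_i$.
\end{itemize}
These rates are $\mu_p$-reversible. For (a) this is a direct check. For (b) and (c) it holds because a flip does not alter the variables that select its generator. The \emph{forward process} has the rates $\tilde q$, with the downward flips in $\sC$ deleted.

\begin{lemma}\label{lem:block}
Let $t_K=2K+18\tau+4$ and $\varepsilon>0$. There is a constant $K'>K$ such that the forward process has the following properties, uniformly in $p$ and in the initial state $x\in\Omega(p,K)$.
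\begin{itemize}
\item[(i)] For $t\in[t_K-1,t_K]$, replacing the spins of $X_t$ in $\sA$ by an independent sample from $\mu_p$ changes the law of $X_t$ by $o(1)$ in total variation.
\item[(ii)] With probability at least $1-\varepsilon$ the process stays in $\Omega(p,K')$ up to time $t_K$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The clock.} Block $\sC$ evolves autonomously, and $k_\sC$ is a Poisson process of rate $\sqrt N$ until it reaches $N$. It starts below $I_0$, and with probability $1-o(1)$ it has passed $I_{19}$ by time $t_K-1$. The time it spends in $I_l$ has variance $O(N^{-1/2})$. Its mean is within $N^{-1/2}$ of $1$ for $l=0,19$, and of $\tau$ for the other $l$. By Chebyshev's inequality, with probability $1-O(N^{-1/10})$ all twenty times are within $N^{-1/5}$ of these nominal values. For the rest of the proof we condition on a path of $x_\sC$ with these properties.

\emph{The label is forgotten.} The spins in $\sB$ evolve independently for a time $t'\ge1/2$, rest at a configuration $x'_\sB$, and then evolve for a time $t''\ge1/2$ to their final configuration $x''_\sB$. Given $x''_\sB$, the spins of $x'_\sB$ are still independent. By Bayes' formula each takes either value with probability at least
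\[ (1-e^{-t'})(1-e^{-t''})\min(p,1-p)^2\ge\kappa. \]
By Lemma~\ref{lem:coins}, the label $\Phi(x'_\sB)$ is within $2^{1-N}$ of $\bar\lambda$, conditionally on every value of $x''_\sB$. The evolution of $\sA$ depends on $\sB$ only through this label. At a cost of $2^{1-N}$ in total variation, we may therefore assume that the label has law $\bar\lambda$ and is independent of $x''_\sB$.

\emph{Proof of (i).} Fix $\sigma$ and average over the words. The pairs then evolve independently, each with a kernel $U_1\cdots U_6$. Here each $U_i$ is the left side of \eqref{eq:pair}, with $p_0$ and the three times perturbed by at most $N^{-1/5}$. By smoothness $U_i-\Pi_p=O(N^{-1/5})$. Moreover $U_i\Pi_p=\Pi_pU_i=\Pi_p$, so
\[ U_1\cdots U_6-\Pi_p=(U_1-\Pi_p)\cdots(U_6-\Pi_p)=O(N^{-6/5}). \]
Summing over the $N/2$ pairs, the final law of $x_\sA$, given $x''_\sB$, is within $O(N^{-1/5})$ of $\mu_p$. This proves (i).

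\emph{Proof of (ii).} For each of the finitely many words $\ell\in V^{18}$ define a row vector $Y^\ell(t)$ by
\[ Y^\ell_v(t)=\sum_{i:\,\ell_i=\ell}\big(\1\{\text{pair $i$ is in state $v$ at time }t\}-\mu_p(v)\big),\qquad v\in V. \]
Given $\sigma$, the variable $Y^\ell_v(0)$ has mean $\lambda^{\otimes6}(\ell)\big(n_v(x,\sigma)-\frac N2\mu_p(v)\big)$ and variance at most $N$. Since $|k_\sA(x)-Np|\le K\sqrt N$, Lemma~\ref{lem:pairing} gives $\E|Y^\ell(0)|^2=O(N)$.

Given the label, all pairs with word $\ell$ have the same bounded generator $Q(t)$, and $\mu_pQ(t)=0$. Hence
\[ Y^\ell(t)=Y^\ell(0)+\int_0^tY^\ell(u)Q(u)\,du+\mathcal M(t). \]
Here $\mathcal M$ is a martingale with bounded jumps occurring at total rate $O(N)$, so $\E|\mathcal M(t_K)|^2=O(N)$. The inequalities of Doob and Gronwall yield $\E\sup_{t\le t_K}|Y^\ell(t)|^2=O(N)$. As $k_\sA-Np$ is a fixed linear combination of the $Y^\ell_v$, it satisfies the same bound.

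For a block $b$ in $\sB$, the process $k_b-Np$ has drift either $0$ or $-(k_b-Np)$, and the same argument applies. Finally, the clock advances by at most $(t_K+1)\sqrt N$ with probability $1-o(1)$. Markov's inequality now gives (ii) for large $K'$.
\end{proof}

\subsubsection{From product measures to the Curie-Weiss measure}

\begin{proof}[Proof of Proposition~\ref{prop:scramble}]
Put $K_0=1$. For $b=1,\dots,d$ apply Lemma~\ref{lem:block} with target block $b$, clock block $b+1$ modulo $d$, $K=K_{b-1}$ and error $\varepsilon/(2d)$. Let $K_b$ be the resulting constant $K'$, and let $K_*=K_d+1$.

\emph{Cells.} Consider the parameters $p=p_0+3K_*l/\sqrt N$, $l\in\Z$, with $|p-p_0|\le N^{-\gamma}$. Their number is $\asymp N^{1/2-\gamma}$, and the \emph{cells} $\Omega(p,K_*)$ are disjoint. Let $D_0$ be the set of counts occurring in the smaller sets $\Omega(p,1)$. Then $D_0\subset D$ and $|D_0|\asymp N^{d/2+1/2-\gamma}\asymp|D|$.

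In the cell with parameter $p$, write $M(x)=dN(2p-1)+y$, so that $y=O(\sqrt N)$. Then
\[ \log\frac{\pi_0(x)}{\mu_p(x)}=\mathrm{const}-\frac{\Psi'(p)}2\,y+\frac{\beta y^2}{2dN}. \]
By \eqref{eq:psi}, $\Psi'(p)=O(N^{\gamma-1})=O(N^{-1/2})$, so the last two terms are bounded. Thus a suitable multiple $g$ of $\mu_p/\pi_0$ satisfies $g\asymp1$ on the cell, uniformly over all cells.

\emph{The modes.} Mode $b$ has $\eta=k_\sC$. Its rates are $q(x,y)=g(x)\tilde q(x,y)$ if $x$ and $y$ lie in the same cell, and zero otherwise. Here $\tilde q$ is defined with the parameter $p$ of that cell, with $K=K_{b-1}$, and with the blocks chosen above. These rates are bounded and $\pi_0$-reversible.

Fix a cell, and first omit the factor $g$. In replica $+1$ and inside $\Omega(p,K_b)$, the lifted process has exactly the moves of the forward process. By \eqref{eq:lmh} and rule (a), it also switches at rate
\[ \sqrt N\Big(\frac{(1-p)k_\sC}{p(N-k_\sC+1)}-1\Big)_+=\frac{\sqrt N\,(k_\sC-Np-p)_+}{p(N-k_\sC+1)}=O(1). \]
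Let $t=t_{K_{b-1}}$. Along any path that stays in $\Omega(p,K_b)$, the probability of no switch up to time $t$ is therefore at least $c$. For the forward process define
\[ S_b(x,y)=\int_{t-1}^t\P_x\big(X_u=y,\ X\text{ stays in }\Omega(p,K_b)\text{ up to time }t\big)\,du. \]
Restoring $g$ is a time change of speed $\asymp1$, which alters occupation times by bounded factors. So a sufficiently long run $R_b$ of mode $b$ satisfies
\begin{equation}\label{eq:dom}
R_b(x,\cdot)\ge c\,S_b(x,\cdot),\qquad x\in\Omega(p,K_{b-1}).
\end{equation}

\emph{Exchangeability.} Let $\bar S_b$ be the Markov kernel on $\Omega$ that runs the forward process for a uniform time in $[t-1,t]$ and then resamples block $b$ from $\mu_p$. Under rules (a) and (b) the other blocks evolve autonomously and symmetrically. Hence $\bar S_b$ commutes with all permutations within blocks, and its output is exchangeable within block $b$. It follows that $\rho_x:=\bar S_1\cdots\bar S_d(x,\cdot)$ is block exchangeable.

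By Lemma~\ref{lem:block}, $\sum_y|S_b(x,y)-\bar S_b(x,y)|\le\varepsilon/d$ for $x\in\Omega(p,K_{b-1})$. Also $S_b(x,\cdot)$ is supported on $\Omega(p,K_b)$. For $x\in\Omega(p,1)$, the identity
\[ S_1\cdots S_d-\bar S_1\cdots\bar S_d=\sum_{b=1}^dS_1\cdots S_{b-1}(S_b-\bar S_b)\bar S_{b+1}\cdots\bar S_d \]
shows that $e_x:=(\rho_x-S_1\cdots S_d(x,\cdot))_+$ has mass at most $\varepsilon$. By \eqref{eq:dom}, the product $W=R_1\cdots R_d$ satisfies $W(x,\cdot)\ge c(\rho_x-e_x)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barboni, R., Grazzi, S. and Zanella, G. (2026). Hamiltonian dynamics for sampling on discrete spaces. arXiv:2608.17961.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{95}, 473--480.

Bierkens, J. and Roberts, G. (2017). A piecewise deterministic scaling limit of lifted Metropolis-Hastings in the Curie-Weiss model. \emph{Ann. Appl. Probab.} \textbf{27}, 846--882.

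Blanca, A. and Rafid, M. T. (2026). Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model. arXiv:2607.09841.

Chen, F., Lov\'asz, L. and Pak, I. (1999). Lifting Markov chains to speed up mixing. \emph{Proc. 31st ACM Symposium on Theory of Computing}, 275--281.

Diaconis, P., Holmes, S. and Neal, R. M. (2000). Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} \textbf{10}, 726--752.

Ding, J. and Peres, Y. (2011). Mixing time for the Ising model: a uniform lower bound for all graphs. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{47}, 1020--1028.

Eberle, A. and L\"orler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.

Gagnon, P. and Maire, F. (2024). Theoretical guarantees for lifted samplers. arXiv:2405.15952.

Hayes, T. P. and Sinclair, A. (2007). A general lower bound for mixing of single-site dynamics on graphs. \emph{Ann. Appl. Probab.} \textbf{17}, 931--952.

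Koller, D. and Megiddo, N. (1994). Constructing small sample spaces satisfying given constraints. \emph{SIAM J. Discrete Math.} \textbf{7}, 260--274.

Lacharme, P. (2008). Post-processing functions for a biased physical random number generator. \emph{Fast Software Encryption}, Lecture Notes in Comput. Sci. \textbf{5086}, 334--342.

Levin, D. A., Luczak, M. J. and Peres, Y. (2010). Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probab. Theory Related Fields} \textbf{146}, 223--265.

Levin, D. A. and Tankala, C. (2021). Fast mixing of a randomized shift-register Markov chain. arXiv:2109.05387.

MacWilliams, F. J. and Sloane, N. J. A. (1977). \emph{The Theory of Error-Correcting Codes}. North-Holland.

Rahav, S., Horowitz, J. and Jarzynski, C. (2008). Directed flow in nonadiabatic stochastic pumps. \emph{Phys. Rev. Lett.} \textbf{101}, 140602.

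Turitsyn, K. S., Chertkov, M. and Vucelja, M. (2011). Irreversible Monte Carlo algorithms for efficient sampling. \emph{Phys. D} \textbf{240}, 410--414.

\endgroup
\end{document}
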